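# Learning the Differential Comparison: Conditions Under Which $d$ Second Treatments Remove $d$ Unmeasured Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract**: A differential comparison trades the treatment of interest against second treatments while holding the distribution of the unmeasured confounders fixed. Existing methods take the correct trade as known, or restrict it and report bounds. We give conditions under which it can be learned from the data when the treatments are continuous doses and the second treatments do not affect the outcome. First, suppose that $d\ge2$ confounders enter the treatment distribution through an unknown exponential family, and that the treatments interact in groups of fewer than $d$. Under a rank condition, $d$ second treatments then identify the local causal effect, unless the posterior cumulants of the confounders satisfy one fixed polynomial equation. Second, in a $d$-dimensional item response model with unknown dose scales and discrimination vectors in general position, $d$ second treatments identify the whole dose-response curve for every bounded confounder with a density. With fewer, the local effect can be unidentified. In this model, under additional smoothness, a linear least squares method estimates a weighted average of local effects at the rate $n^{-1/2}$.

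## 1 Introduction

### 1.1 Background: Differential Effects and Generic Bias

Rosenbaum (2006) calls an unmeasured bias *generic* if it promotes two treatments in the same way, as it does in the Rasch model. People who take only the first treatment are then comparable with people who take only the second, however strong the bias is.

Chen, Zhang, Wang and Small (2023) ask what can be learned when the Rasch model fails. They assume that the second treatment has no direct effect, that the confounder acts monotonically, and that it influences the second treatment more than the first. The causal effect then lies between the differential effect and the inverse probability weighted contrast. They assess the ordering assumption by fitting a parametric item response model with two further behaviors.

Both analyses need outside knowledge of how much of one treatment offsets a unit of the other. With several confounders, the analyst would need to know which combination of second treatments offsets all of them at once. We ask whether it is enough to assume that such a combination exists.

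### 1.2 Motivating Example: Smoking, Cadmium and Several Dispositions

Chen et al. study smoking and blood cadmium, with past hard drug use as the second treatment and a taste for risk as the confounder. Suppose that chronic stress also matters. A comparison that balances the taste for risk need not balance stress, so another past behavior is needed. If all three behaviors are recorded as intensities, some change in the two second treatments may offset an increase in smoking on both dispositions. Subject knowledge is unlikely to say which change this is, and the answer may vary with the dose. Our results describe when the joint distribution of the three behaviors reveals it.

### 1.3 Our Contribution: Point Identification via an Unknown Differential Comparison

We work with continuous doses, smooth positive densities and an exclusion restriction for the second treatments. There are three main results.

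Theorem 1 allows competing models with an arbitrary confounder and an arbitrary dose-dependent trade. The true model is an unknown $d$-parameter exponential family with $d\ge 2$, and every model has interactions among fewer than $d$ treatments. Outside an algebraic set of confounder distributions, and under a rank condition, $d$ or more second treatments identify the local effect. With exactly $d$ second treatments and conditional independence, a general position condition makes the exponential form automatic and identifies the whole dose-response curve.

Theorem 2 gives explicit conditions in the multidimensional dose version of the item response model used by Chen et al. They cover every bounded confounder with a density when the discrimination vectors are in general position. Proposition 3 shows that the number $d$ cannot be lowered for the local effect.

Theorem 3 gives a $\sqrt n$-consistent, asymptotically normal estimator in that model, with exactly $d$ second treatments and a sufficiently smooth regression function. None of the results assumes that the outcome is monotone in the confounder.

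### 1.4 Related Work and Outline

Arkhangelsky and Imbens (2019) remove unmeasured confounding with a *known* sufficient statistic. Kuroki and Pearl (2014) and Vollmer, Pfister and Weichwald (2026) use one set of proxies with a *known* error mechanism. When the mechanism is unknown, proximal identification uses two sets of proxies (Miao, Geng and Tchetgen Tchetgen, 2018), usually $2d$ scalar proxies for $d$ continuous confounders. Decomposition methods use three sets of measurements (Hu and Schennach, 2008; Allman, Matias and Rhodes, 2009; Deaner, 2022).

Multiple treatments alone do not remove confounding (Wang and Blei, 2019; D'Amour, 2019). The positive results of Miao, Hu, Ogburn and Zhou (2023) start from an identified treatment model, for which the classical condition requires $2d+1$ indicators (Anderson and Rubin, 1956). In linear models, non-normality can replace extra measurements (Reiersøl, 1950; Kivva, Salehkaleybar and Kiyavash, 2023), and Theorem 2 is a nonlinear result of this kind. Khemakhem et al. (2020) and the preprint arXiv:2612.49199 give conditions for affine identifiability of related exponential family models. With binary items and an unrestricted latent distribution, exact identification typically fails (Cui and Xu, 2026). To our knowledge, identification from $d+1$ scalar treatments is new in the multidimensional models below.

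The coefficient count in Lemma 3 adapts the argument behind Hilbert's (1902, Problem 13) remark on analytic superpositions. Lemma 4 uses Lie's method of infinitesimal symmetries. The estimator resembles the smallest additive principal component of Donnell, Buja and Stuetzle (1994), and its analysis follows Newey (1994).

Section 2 states the assumptions, Section 3 gives the results, and Section 4 discusses their limits. Proofs are in the Supplementary Material.

## 2 Settings and Preliminary Assumptions

The treatments $Z=(Z_1,\dots,Z_K)$ take values in a product $I=I_1\times\dots\times I_K$ of open intervals. The treatment of interest is $Z_1$, with potential outcomes $Y(a)$, $a\in I_1$. The unmeasured confounder $U$ takes values in an arbitrary space. We suppress observed covariates, since the identification results apply at each covariate value. "Smooth" means infinitely differentiable.

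**Assumption 1** (Unconfoundedness and Exclusion Restriction). $Y=Y(Z_1)$, and the jointly measurable, uniformly bounded process $\{Y(a)\}$ is independent of $Z$ given $U$. The function $m(a,u)=\mathbb E[Y(a)\mid U=u]$ has a bounded derivative $\partial_a m$ that is continuous in $a$.

**Assumption 2** (Positivity). Given $U=u$, $Z$ has a smooth positive density $p(z\mid u)$ on $I$. On each compact subset of $I$, $p$ and $|\nabla_zp|$ are bounded by an integrable function of $u$.

Let $f$ be the density of $Z$ and let $\mu(z)=\mathbb E[Y\mid Z=z]$. Our targets are the *dose-response curve* $\mathbb E[Y(a)]$ and the *local effect*
$$
\tau(z)=\mathbb E[\partial_am(z_1,U)\mid Z=z].
$$
By dominated convergence, $f$ and $\mu$ are continuously differentiable and $\tau$ is continuous.

A function has *order at most $r$* if it is a sum of smooth functions of at most $r$ coordinates each. For $r=1$ we call it *additive*.

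**Assumption 3** (Limited Interaction). For every $u$, $\log p(\cdot\mid u)$ has order at most $r$.

For $r=1$ this is the local independence of item response theory. Larger $r$ allows the treatments to influence one another.

A vector $v\in\mathbb R^K$ is *balancing at $z$* if $v\cdot\nabla\log p(z\mid u)$ does not depend on $u$. This is the dose analogue of Rosenbaum's requirement that the odds of $(1,0)$ against $(0,1)$ be free of $u$.

**Assumption 4** (Generic Bias). At every $z$ in a dense open subset of $I$, some balancing vector has $v_1=1$.

If $v$ is balancing at $z$, then
$$
v\cdot\nabla\log f(z)=v\cdot\nabla\log p(z\mid u)\ \text{ for all }u,
\qquad v\cdot\nabla\mu(z)=v_1\tau(z).\tag{1}
$$
The first identity follows by differentiating $f=\int p(\cdot\mid u)\,dP(u)$. It says that $p(z\mid u)/f(z)$ has zero derivative along $v$. The second follows by differentiating $\mu(z)=\int m(z_1,u)\{p(z\mid u)/f(z)\}\,dP(u)$.

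With two treatments, (1) reads $\tau=\partial_1\mu+v_2\partial_2\mu$. Ordinary adjustment sets $v_2=0$ and the Rasch comparison sets $v_2=-1$. The restriction $-1\le v_2\le0$ gives a dose analogue of the bracket of Chen et al. We leave $v$ unknown.

Write $\mathcal M_r$ for the class of models satisfying Assumptions 1–4. A quantity is *identified in a class* if it has its true value in every member that produces the true distribution of $(Y,Z)$. We call such members *competing models*. The additional conditions in our theorems are imposed only on the true model.

## 3 Identification of Treatment Effects

### 3.1 Identification Under Generic Bias

Consider a true model of the form
$$
p(z\mid u)=h(z)\exp\{\eta(u)\cdot T(z)-A(\eta(u))\},\qquad \eta(u)\in\mathbb R^d,\tag{2}
$$
where $\log h$ and the components of $T$ have order at most $r$, and $A$ is the normalizing function. The functions $h$ and $T$ and the distribution of $\eta=\eta(U)$ are unknown. Let $DT$ be the $d\times K$ Jacobian matrix, and put $\Omega=\{z:\operatorname{rank}DT(z)=d\}$.

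Under local independence, a version of the Darmois–Koopman–Pitman theorem supplies this form (see Barankin and Maitra, 1963; Bartholomew, 1984).

**Proposition 1.** *Suppose a model is in $\mathcal M_1$ and that, at some point $z^0$, its balancing vectors are the multiples of one vector with no zero entry. Then it has the form (2) with $d=K-1$, and any $d$ columns of $DT(z^0)$ are linearly independent.*

**Theorem 1** (Identification Under Generic Bias). *Let $1\le r<d<K$. There are an integer $N$ and a nonzero polynomial $\mathcal P$ in the cumulants of orders $1,\dots,N$ of a distribution on $\mathbb R^d$, both depending only on $(r,d,K)$, with the following property. Suppose the true model is in $\mathcal M_r$, has the form (2), and satisfies*
$$
\mathcal P(\text{cumulants of }\eta\text{ given }Z=z)\ne0\quad\text{for at least one }z\in\Omega.\tag{3}
$$

*(a) The local effect $\tau(z)$ is identified in $\mathcal M_r$ for every $z\in\Omega$.*

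*(b) Suppose also that $r=1$, that $K=d+1$, and that at some point any $d$ columns of $DT$ are linearly independent. Then every competing model in $\mathcal M_1$ can be written as (2) with the same $h$, the same $T$ and the same distribution of $\eta$. Moreover, $\mathbb E[Y(a)]$ is identified in $\mathcal M_1$ for every $a\in I_1$.*

The class $\mathcal M_r$ does not refer to $d$, so the analyst need not know its exact value. The same polynomial serves for every $h$ and $T$. Condition (3) fails only exceptionally, in the following sense.

**Proposition 2.** *Fix $h$, $T$, a point $z\in\Omega$, and a closed ball $C$ of positive radius in the interior of $\{A<\infty\}$. Among distributions of $\eta$ on $C$, those satisfying (3) at $z$ form a weakly open and dense set. If $P_1$ is in this set and $P_0$ is any distribution on $C$, then $(1-\epsilon)P_0+\epsilon P_1$ is in the set for all but finitely many $\epsilon\in[0,1]$.*

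### 3.2 Explicit Conditions in an Item Response Model for Doses

Let $\mathcal S\subset\mathcal M_1$ consist of the models in which
$$
p(z\mid u)=\prod_{j=1}^Kh_j(z_j)\exp\{\eta_j(u)t_j(z_j)-A_j(\eta_j(u))\}\tag{4}
$$
and $\eta_1$ is an affine function of $\eta_2,\dots,\eta_K$. The functions $h_j>0$ and the dose scales $t_j$ are smooth and unknown, and $t_j'$ never vanishes. Assumption 2 is automatic under (4), because a Laplace transform that is finite almost everywhere on an open box converges locally uniformly there, with its derivatives.

Suppose that in the true model $U\in\mathbb R^d$ and $\eta_j(U)=\alpha_j\cdot U$, with intercepts absorbed in $h_j$. For binary treatments, (4) would be the two-parameter logistic model with discrimination vectors $\alpha_j$. With known $h_j$ and $t_j$, it is a generalized latent trait model (Moustaki and Knott, 2000). We use four conditions.

- **(C1)** $K\ge d+1$, and any $d$ of $\alpha_1,\dots,\alpha_K$ are linearly independent.
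- **(C2)** $\mathbb E\,e^{c|U|}<\infty$ for every $c$.
- **(C3)** No $\alpha_j\cdot U$ is concentrated on an arithmetic progression.
- **(C4)** For no $\gamma\ne0$ is $\mathbb E[\gamma\cdot U\mid Z]$ an affine function of $t_1(Z_1),\dots,t_K(Z_K)$.

**Theorem 2** (Identification in the Item Response Model). *Let $d\ge1$. Suppose the true model satisfies Assumption 1, (4) with $\eta_j=\alpha_j\cdot U$, and (C1)–(C4). Then $\tau(z)$ and $\mathbb E[Y(a)]$ are identified in $\mathcal S$ for all $z\in I$ and $a\in I_1$.*

*Given (C1), conditions (C2)–(C4) hold whenever $U$ is bounded and has a density. They also hold whenever $U$ is nondegenerate normal and the $t_j$ are bounded.*

The dose intervals may be arbitrarily short, so the result does not rely on extreme doses. Appendix III shows that if any one of (C2)–(C4) is dropped, the distribution of $Z$ need not determine the balancing direction. The number of second treatments also cannot be reduced.

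**Proposition 3.** *Suppose (4) holds with $\eta_j=\alpha_j\cdot U$, where $U\in\mathbb R^d$ is bounded and has a density, $K\le d$, and the $\alpha_j$ are linearly independent. For each $z^0\in I$, there are two outcome models satisfying Assumption 1 that share this distribution of $(U,Z)$, produce the same distribution of $(Y,Z)$, and have different values of $\tau(z^0)$.*

A binary treatment of interest can be handled with one more second treatment.

**Corollary 1** (Binary Treatment). *Let all $K=d+1$ doses serve as second treatments for a binary treatment $W$. Replace Assumption 1, in all models, by the following:*

- *$Y=Y(W)$ with bounded potential outcomes;*
- *$\{Y(0),Y(1)\}$, $W$ and $Z$ are mutually independent given $U$;*
- *$\mathbb P(W=1\mid U=u)$ lies in $(0,1)$ and depends on $u$ only through $p(\cdot\mid u)$.*

*Under the remaining conditions of Theorem 1(b) or Theorem 2, $\mathbb E[Y(1)-Y(0)]$ is identified in the corresponding class.*

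### 3.3 Semi-parametric Estimation and Inference

Take the setting of Theorem 2 with $K=d+1$ and $n$ independent copies of $(Y,Z)$. Fix a compact box $B=\prod_jB_j\subset I$ and a weight $w=\prod_jw_j$. Each $w_j$ is a smooth probability density on $\mathbb R$, positive in the interior of $B_j$ and zero elsewhere. The target is
$$
\tau_w=\int\tau(z)w(z)\,dz.
$$

The proof of Theorem 2 shows that, up to scale, the balancing direction is the only smooth field $v=(v_1(z_1),\dots,v_K(z_K))$ for which $v\cdot\nabla\log f$ is additive. This condition is linear in $v$. Let $\Pi$ be the projection in $L^2(w)$ that removes the additive part of a function:
$$
\Pi F=F-\sum_j\mathbb E_w[F\mid z_j]+(K-1)\mathbb E_wF.
$$

**Algorithm 1.** (Estimation of $\tau_w$)

1. Choose a smooth, compactly supported kernel $k$ of order $s$ on $\mathbb R^K$, and put $k_b=b^{-K}k(\cdot/b)$. Compute
$$
\hat f(z)=\frac1n\sum_ik_b(z-Z^{(i)}),\qquad \hat\mu(z)=\frac{1}{n\hat f(z)}\sum_iY^{(i)}k_b(z-Z^{(i)}).
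$$
2. Find continuous functions $\hat v_j$ on $B_j$ that minimize
$$
\int\Big\{\Pi\Big(\sum_jv_j\,\partial_j\log\hat f\Big)\Big\}^2w+\Big(\int v_1w_1-1\Big)^2.
$$
3. Report $\hat\tau_w=\int w\sum_j(\hat v_j/\hat v_1)\,\partial_j\hat\mu$, or zero if any step is undefined.

**Theorem 3** (Asymptotic Normality). *Assume the conditions of Theorem 2 with $K=d+1$. Suppose $\mu$ has $s>K+2$ continuous derivatives near $B$. Choose $b=b_n$ with $\sqrt n\,b^s\to0$ and $\sqrt n\,b^{K+2}/\log n\to\infty$. Then*
$$
\sqrt n(\hat\tau_w-\tau_w)\xrightarrow{d}\mathcal N(0,\sigma^2),
$$
*where $\sigma^2$ is the variance of the bounded influence function (9).*

If $\sigma^2>0$, one may apply Algorithm 1 to a fixed number, at least two, of equal disjoint subsamples. Student's interval based on these estimates then has asymptotically correct coverage.

## 4 Discussion: Summary and Extension

Under the conditions above, the analyst does not have to specify the differential comparison or decide which treatment is more strongly confounded. The treatments determine the comparison, and one second treatment per confounder is enough.

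The results have several limits. They need continuous second treatments, so they do not replace the bounds of Chen et al. for two binary treatments. The exclusion restriction and the existence of a balancing direction remain substantive assumptions. We prove that $\mathcal P$ exists but do not compute it, and the explicit conditions of Theorem 2 apply only within $\mathcal S$. Whether they suffice in all of $\mathcal M_1$ is open. Finally, Theorem 3 is a pointwise limit theorem, and we have not studied its finite-sample accuracy.

## References

Allman, E., Matias, C. and Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proc. Third Berkeley Symp.* 5.

Arkhangelsky, D. and Imbens, G. (2019). The role of the propensity score in fixed effect models. arXiv:1807.02099.

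Barankin, E. and Maitra, A. (1963). Generalization of the Fisher–Darmois–Koopman–Pitman theorem on sufficient statistics. *Sankhyā A* 25.

Bartholomew, D. (1984). The foundations of factor analysis. *Biometrika* 71.

Chen, K., Zhang, J., Wang, B. and Small, D. (2023). A differential effect approach to partial identification of treatment effects. arXiv:2303.06332.

Cui, C. and Xu, G. (2026). Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.

D'Amour, A. (2019). On multi-cause causal inference with unobserved confounding. arXiv:1902.10286.

Deaner, B. (2022). Controlling for latent confounding with triple proxies. arXiv:2204.13815.

Donnell, D., Buja, A. and Stuetzle, W. (1994). Analysis of additive dependencies and concurvities using smallest additive principal components. *Ann. Statist.* 22.

Hilbert, D. (1902). Mathematical problems. *Bull. Amer. Math. Soc.* 8.

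Hu, Y. and Schennach, S. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.

Khemakhem, I., Kingma, D., Monti, R. and Hyvärinen, A. (2020). Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*.

Kivva, Y., Salehkaleybar, S. and Kiyavash, N. (2023). A cross-moment approach for causal effect estimation. *NeurIPS*.

Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika* 101.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Miao, W., Hu, W., Ogburn, E. and Zhou, X. (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. *J. Amer. Statist. Assoc.* 118.

Moustaki, I. and Knott, M. (2000). Generalized latent trait models. *Psychometrika* 65.

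Newey, W. (1994). Kernel estimation of partial means and a general variance estimator. *Econometric Theory* 10.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18.

Rosenbaum, P. (2006). Differential effects and generic biases in observational studies. *Biometrika* 93.

*Sufficient conditions for the identifiability of exponential-family recognition-parametrised models.* Preprint, arXiv:2612.49199.

Vollmer, S., Pfister, N. and Weichwald, S. (2026). Identifying causal effects using a single proxy variable. arXiv:2604.09135.

Wang, Y. and Blei, D. (2019). The blessings of multiple causes. *J. Amer. Statist. Assoc.* 114.

# Supplementary Material

Tildes mark a competing model. We use the standard fact that a signed measure is determined by its Laplace transform on any nonempty open set where the transform converges absolutely.

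## Appendix I: Justification of Identification Under Generic Bias

Under (2), let $\nu(d\eta)=e^{-A(\eta)}P_\eta(d\eta)$ and $\psi(\theta)=\log\int e^{\theta\cdot\eta}\nu(d\eta)$. Then $\log f=\log h+\psi\circ T$. The function $\psi$ is analytic on the convex open set $\Theta=\operatorname{int}\{\psi<\infty\}$. Since $T$ is an open map on $\Omega$, we have $T(\Omega)\subset\Theta$. For $z\in\Omega$, the derivatives of $\psi$ at $T(z)$ are the cumulants of $\eta$ given $Z=z$.

**Lemma 1.** *Let $K=d+1$, let $T$ be additive, and suppose any $d$ columns of $DT(z^0)$ are linearly independent. If $R$ is additive and $\nabla R(z)$ lies in the row space of $DT(z)$ for every $z\in\Omega$, then $R-\gamma\cdot T$ is constant on $I$ for some $\gamma\in\mathbb R^d$.*

*Proof.* Write $T=\sum_jT_j(z_j)$ and $R=\sum_jR_j(z_j)$. Choose $\gamma$ with $R_i'(z_i^0)=\gamma\cdot T_i'(z_i^0)$ for all $i$. Now replace $z_j^0$ by any $z_j\in I_j$. The other $d$ columns are unchanged and independent. So the new point is in $\Omega$, and those $d$ equations force its coefficient vector to be $\gamma$ again. Hence $R_j'(z_j)=\gamma\cdot T_j'(z_j)$. ∎

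**Lemma 2.** *Suppose two models satisfy Assumptions 1–2, have the form (2) with the same $h$ and $T$, and produce the same distribution of $(Y,Z)$. If $\{T(z):z_1=a\}$ has nonempty interior for every $a$, they have the same distribution of $\eta$ and the same $\mathbb E[Y(a)]$.*

*Proof.* The density $f$ determines $\psi$ on an open set. It therefore determines $\nu$ and $P_\eta=e^A\nu$. With $\bar m(a,\eta)=\mathbb E[m(a,U)\mid\eta]$,
$$
\mu(z)f(z)=h(z)\int\bar m(z_1,\eta)e^{\eta\cdot T(z)}\nu(d\eta).
$$
Fixing $z_1=a$ determines the Laplace transform of $\bar m(a,\cdot)\nu$ on an open set. This determines $\mathbb E[Y(a)]=\int\bar m(a,\eta)\,dP_\eta$. ∎

The next lemma shows that a false balancing direction forces a universal polynomial equation on the cumulants.

**Lemma 3.** *For $1\le r<d<K$, there are $N$ and a nonzero polynomial $\mathcal P$ with the following property. Near a point $z^0\in\mathbb R^K$, let $T$, $S$ and $g$ take values in $\mathbb R^d$, $\mathbb R^K$ and $\mathbb R$, with all components of order at most $r$. Suppose $DT(z^0)$ has rank $d$ and $DS(z^0)$ is invertible. Put $v=(DS)^{-1}e_K$, where $e_K$ is the last coordinate vector. If $\psi$ is smooth and*
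$$
v\cdot\nabla(\psi\circ T-g)=0\ \text{ near }z^0,\qquad DT(z^0)v(z^0)\ne0,
$$
*then $\mathcal P$ vanishes at the derivatives of orders $1,\dots,N$ of $\psi$ at $T(z^0)$.*

*Proof.* Translating or permuting the coordinates of $z$ does not change $\psi$. We may therefore assume that $z^0=0$ and that $D_xT(0)$ is invertible, where $x=(z_1,\dots,z_d)$. Set the other coordinates to zero and let $\Psi(x)=\psi(T(x,0))$. The hypothesis gives
$$
\sum_{j=1}^d\kappa_j\,\partial_j\Psi=v\cdot\nabla g,\qquad \kappa=(D_xT)^{-1}DT\,v.
$$
Since $\kappa(0)\ne0$, a further permutation gives $\kappa_1(0)\ne0$.

Solve the equation for $\partial_1\Psi$ and differentiate repeatedly. By induction on the number of $x_1$-derivatives, every derivative of $\Psi$ at $0$ of order $1,\dots,N$ is a fixed rational function of two groups of variables:

1. the derivatives of orders $1,\dots,N$ of $\Psi(0,x_2,\dots,x_d)$ at $0$, of which there are $\binom{N+d-1}{d-1}-1$;
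2. the Taylor coefficients through degree $N$ of $T$, $S$ and $g$. Only monomials in at most $r$ variables occur, so there are at most $(d+K+1)\binom Kr\binom{N+r}r$ of these.

By the chain rule and the inverse function theorem, the same is true of the $\binom{N+d}d-1$ derivatives of $\psi$. The only divisions are by $\det D_xT(0)$, $\det DS(0)$ and $\kappa_1(0)$, which are nonzero.

Because $r<d$, we can choose $N$ so that
$$
\binom{N+d}d-\binom{N+d-1}{d-1}=\binom{N+d-1}d>(d+K+1)\binom Kr\binom{N+r}r.
$$
There are then more rational functions than variables. They are therefore algebraically dependent, and we let $\mathcal P$ be any nonzero polynomial relation among them. ∎

*Proof of Theorem 1.* Take $\mathcal P$ from Lemma 3. Evaluated at the derivatives of $\psi$, it is an analytic function on $\Theta$, and by (3) it is not identically zero. Since $T$ is open on $\Omega$, the inequality in (3) holds on a dense open subset of $\Omega$.

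Consider a competing model in $\mathcal M_r$. Fix a value $u_0$ of its confounder and put $R_u=\log\tilde p(\cdot\mid u)-\log\tilde p(\cdot\mid u_0)$. Its balancing vectors at $z$ form the orthogonal complement of the span of the $\nabla R_u(z)$. The dimension of this span is lower semicontinuous and takes finitely many values. It is therefore locally constant on a dense open set. Let $\Omega_0$ be a dense open subset of $\Omega$ on which this dimension is locally constant, the inequality in (3) holds, and the competing model has a balancing vector with first entry $1$.

Take $z^0\in\Omega_0$ and such a vector $v^0$. Choose $R_{u_1},\dots,R_{u_k}$ whose gradients form a basis of the span near $z^0$; here $k<K$. Append $K-k$ linear functions to obtain a map $S$ with $DS(z^0)$ invertible and $DS(z^0)v^0=e_K$. Then $v=(DS)^{-1}e_K$ is balancing for the competing model near $z^0$, and $v(z^0)=v^0$. By (1),
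$$
v\cdot\nabla(\psi\circ T-g)=0,\qquad g=\log\tilde p(\cdot\mid u_0)-\log h.
$$
The components of $T$, $S$ and $g$ have order at most $r$. Since $\mathcal P$ does not vanish at $z^0$, Lemma 3 forces $DT(z^0)v^0=0$.

Thus $v^0$ is also balancing in the true model, and (1) gives $\tilde\tau(z^0)=v^0\cdot\nabla\mu(z^0)=\tau(z^0)$. Continuity extends this equality to $\Omega$, proving (a).

In case (b), $v^0$ spans the kernel of $DT(z^0)$. Applying (1) to both models shows that the additive function $\log\tilde p(\cdot\mid u)-\log h$ has zero derivative along $v^0$. Its gradient therefore lies in the row space of $DT$ on $\Omega_0$, and by continuity on $\Omega$. By Lemma 1, it equals $\tilde\eta(u)\cdot T$ plus a constant, which normalization fixes as $-A(\tilde\eta(u))$.

Finally, the columns $2,\dots,K$ of $DT$ do not depend on $z_1$ and are independent at some point. Hence $\{T(z):z_1=a\}$ has nonempty interior for every $a$, and Lemma 2 applies. ∎

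*Proof of Proposition 1.* Define $R_u$ as above for the given model. Their gradients span at most $d=K-1$ dimensions on a dense set, and hence everywhere. Let $T=(R_{u_1},\dots,R_{u_d})$ have independent gradients at $z^0$. The kernel of $DT(z^0)$ is spanned by a vector with no zero entry, so any $d$ columns are independent. On $\Omega$, every $\nabla R_u$ lies in the row space of $DT$. Lemma 1 gives (2) with $h=p(\cdot\mid u_0)$. ∎

*Proof of Proposition 2.* The likelihood at $z$ is positive and continuous on $C$. The map from prior to posterior is therefore a weakly continuous bijection of the distributions on $C$. Moments and cumulants through order $N$ are polynomial functions of each other. So (3) says that a fixed nonzero polynomial in the posterior moments does not vanish, which is an open condition.

The possible moment vectors form a convex set. It lies in no affine hyperplane, because no nonzero polynomial vanishes on $C$. It therefore has nonempty interior, and some $P_1$ satisfies (3).

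The posterior of $(1-\epsilon)P_0+\epsilon P_1$ is a mixture of the two posteriors, with a weight that increases strictly from $0$ to $1$. The left side of (3) is a polynomial in that weight and is nonzero at $1$. It has finitely many zeros. This proves the last claim, and letting $\epsilon\to0$ proves density. ∎

## Appendix II: Justification of Identification in the Item Response Model

For the true model, define
$$
\nu(du)=e^{-\sum_jA_j(\alpha_j\cdot u)}P(du),\qquad
\Lambda(x)=\int e^{\sum_jx_j\alpha_j\cdot u}\,\nu(du),\qquad \phi=\log\Lambda .
$$
Then $\log f=\sum_j\log h_j+\phi(t_1,\dots,t_K)$. Restricting the integral that defines $A_j$ to a compact interval shows that $A_j(\eta)\ge-C(1+|\eta|)$ for some constant $C$. By (C2), $\Lambda$ is therefore entire on $\mathbb C^K$, and $\phi$ is analytic on $\mathbb R^K$. Subscripts on $\phi$ denote partial derivatives.

Let $\mathcal N=\{c\in\mathbb R^K:\sum_jc_j\alpha_j=0\}$, so that $c\cdot\nabla\phi=0$ for $c\in\mathcal N$. By (C1), every set of $d+1$ indices is the support of a vector in $\mathcal N$, and no nonzero vector in $\mathcal N$ has smaller support.

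**Lemma 4.** *Assume (C1)–(C4). If $q_1(x_1),\dots,q_K(x_K)$ are smooth real functions and $\sum_jq_j\phi_j$ is additive on an open box, then $q$ is a constant vector in $\mathcal N$.*

*Proof.* The space $\mathcal N$ contains a vector with no zero entry. After rescaling the coordinates, we may take it to be $(1,\dots,1)$. Then $\xi=\sum_j\partial_j$ annihilates $\phi$ and all its derivatives.

We have $\phi_{jj}>0$, since it is the variance of a nondegenerate variable, and $\sum_k\phi_{jk}=0$. So at every point, each $j$ has an index $k\ne j$ with $\phi_{jk}\ne0$. The claim is local, and we shrink the box so that for each $j$ one index $k(j)$ works throughout. Let $\mathcal Q$ be the complex vector space of smooth complex-valued tuples $q$ for which $G_q=\sum_jq_j\phi_j$ is additive on this box. It is closed under taking real and imaginary parts.

*Step 1: $\mathcal Q$ is finite-dimensional.* For $k=k(j)$, the equation $\partial_j\partial_kG_q=0$ reads
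$$
(q_j'+q_k')\phi_{jk}+\sum_iq_i\phi_{ijk}=0.
$$
Fix a point $x^0$ and freeze all coordinates except $x_j$. This gives a nonsingular linear first-order equation for $q_j$. If all the numbers $q_i(x_i^0)$ and $q_i'(x_i^0)$ vanish, the equation is homogeneous with zero initial value, and $q_j=0$. Thus $\dim\mathcal Q\le2K$.

Since $\xi G_q=G_{q'}$, differentiation $q\mapsto q'$ maps $\mathcal Q$ into itself.

*Step 2: differentiation has no nonzero eigenvalue on $\mathcal Q$.* Suppose $q_j=b_je^{\lambda x_j}$ defines a nonzero element, with $\lambda\in\mathbb C\setminus\{0\}$. Relabel and rescale so that $b_1=1$. Write $G_q=\sum_jg_j(x_j)$. From $\xi G_q=\lambda G_q$, the functions $g_j'-\lambda g_j$ are constants that sum to zero. Hence $G_q=\sum_j\beta_je^{\lambda x_j}$ for some constants $\beta_j$. By analytic continuation,
$$
\sum_je^{\lambda x_j}(b_j\partial_j\Lambda-\beta_j\Lambda)=0\quad\text{on }\mathbb C^K.\tag{5}
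$$

Let $s$ range over the half-plane where $|e^{-\lambda s}|\max_j|b_j|<1/2$. For complex $y_j$ with $|y_j-1|<1/2$, define the curve
$$
x_1(s)=s,\qquad x_j(s)=-\lambda^{-1}\operatorname{Log}(y_j+b_je^{-\lambda s})\quad(j\ge2).
$$
It satisfies $x_j'=b_je^{\lambda(x_j-s)}$, so (5) gives
$$
\frac{d}{ds}\Lambda(x(s))=\Big(\beta_1+\sum_{j\ge2}\frac{\beta_je^{-\lambda s}}{y_j+b_je^{-\lambda s}}\Big)\Lambda(x(s)).
$$

Put $\omega=2\pi i/\lambda$. The segment from $s$ to $s+\omega$ stays in the half-plane, and $x_j(s+\omega)=x_j(s)$ for $j\ge2$. Each fraction above is a uniformly convergent power series in $e^{-\lambda s}$ with no constant term, so its integral over the segment is zero. Therefore
$$
\Lambda(x_1+\omega,x_2,\dots,x_K)=e^{\beta_1\omega}\Lambda(x)\tag{6}
$$
on all these curves. The curves fill an open subset of $\mathbb C^K$, so (6) holds everywhere.

Let $H(s)=\Lambda(s,0,\dots,0)$ and $c_0=e^{\beta_1\omega}$. Equation (6) and its complex conjugate give
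$$
H(s+2\operatorname{Re}\omega)=|c_0|^2H(s).
$$
Since $(\log H)'$ is strictly increasing on $\mathbb R$, we must have $\operatorname{Re}\omega=0$. Then $|c_0|^lH(0)=|H(l\omega)|\le H(0)$ for every integer $l$, so $|c_0|=1$. The characteristic function of $\alpha_1\cdot U$ under the normalized measure $\nu$ thus has modulus one at a nonzero point. This forces $\alpha_1\cdot U$ onto an arithmetic progression. As $\nu$ and $P$ have the same null sets, (C3) is contradicted.

*Step 3: the real constant elements of $\mathcal Q$ lie in $\mathcal N$.* If $b$ is such an element, then $G_b$ is additive and $\xi G_b=0$. So $G_b$ is affine on the box, and by analyticity on $\mathbb R^K$. But $G_b(t_1(Z_1),\dots,t_K(Z_K))=\mathbb E[\gamma\cdot U\mid Z]$ with $\gamma=\sum_jb_j\alpha_j$. By (C4), $\gamma=0$.

*Step 4: $\mathcal Q$ has no nonconstant element.* By Steps 1 and 2, differentiation is nilpotent on $\mathcal Q$. If a nonconstant element exists, there is therefore a real one of the form $q_j=b_jx_j+l_j$ with $b\ne0$.

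For $c\in\mathcal N$, applying $c\cdot\nabla$ to $G_q$ shows that $(c_jb_j)_j\in\mathcal Q$. By Step 3, this vector is in $\mathcal N$. Suppose $b_i\ne b_k$, and choose $c\in\mathcal N$ whose support has size $d+1$ and contains $i$ and $k$. Then $(c_j(b_j-b_i))_j$ is a nonzero vector of $\mathcal N$ with smaller support, which is impossible. So all $b_j$ are equal, and we may take them to be $1$.

Now $G_q=(x+l)\cdot\nabla\phi$ is additive and $\xi G_q=\xi\phi=0$. Hence $G_q$ is affine on $\mathbb R^K$. Its Hessian at $x=-l$ is twice that of $\phi$. This contradicts $\phi_{jj}>0$. ∎

*Proof of Theorem 2.* In a competing model in $\mathcal S$, $\tilde c\cdot\tilde\eta$ is constant for some $\tilde c$ with $\tilde c_1\ne0$. Put $v_j=\tilde c_j/\tilde t_j'(z_j)$. Then
$$
v\cdot\nabla\log\tilde p(z\mid u)=\sum_jv_j(\log\tilde h_j)'+\tilde c\cdot\tilde\eta
$$
is additive and free of $u$. By (1), $v\cdot\nabla\log f$ is additive. Lemma 4, applied in the coordinates $x_j=t_j(z_j)$, gives $v_jt_j'=c_j$ for some $c\in\mathcal N$. Hence $v$ is balancing in both models, and both have $\tau=v\cdot\nabla\mu/v_1$.

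Let $J$ be the common support of $c$ and $\tilde c$; it contains $1$. For $j\in J$, $\tilde t_j$ is an affine function of $t_j$. Reparametrize so that $\tilde t_j=t_j$, after which $c\cdot\tilde\eta$ is constant. Discard the treatments outside $J$, which preserves (4) and Assumption 1.

Applying (1) to the two reduced models shows that
$$
\sum_{j\in J}c_j\frac{d}{dx_j}\log(\tilde h_j/h_j)=-c\cdot\tilde\eta.
$$
Each $\log(\tilde h_j/h_j)$ is therefore affine in $t_j$. Absorb it into $\tilde\eta_j$ and the normalizing function. Then $\tilde h_j=h_j$, and the same equation gives $c\cdot\tilde\eta=0$. On eliminating $\eta_1$, both models have the form (2) with the same $h$ and with $T=(t_j-c_jt_1/c_1)_{j\in J\setminus\{1\}}$. Lemma 2 identifies $\mathbb E[Y(a)]$.

It remains to check the two special cases. In both, (C2) and (C3) are immediate. If (C4) fails, analytic continuation gives $\gamma\ne0$, $k_0\in\mathbb R$ and $k\in\mathbb R^d$ with
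$$
\int(\gamma\cdot u)e^{\theta\cdot u}\nu(du)=(k_0+k\cdot\theta)\int e^{\theta\cdot u}\nu(du)\quad\text{for all }\theta\in\mathbb R^d.\tag{7}
$$
If $U$ is bounded, (7) forces $k=0$. Then $\gamma\cdot U$ is constant, which is impossible when $U$ has a density.

If $U$ is normal and the $t_j$ are bounded, let $\nu(u)$ denote the density of $\nu$. Integration by parts in (7) gives $\gamma\cdot u=k_0-k\cdot\nabla\log\nu(u)$. Hence $\sum_j(\alpha_j\cdot k)A_j'(\alpha_j\cdot u)$ is affine in $u$. It is also bounded, so it is constant. Differentiating along $k$ gives $\sum_j(\alpha_j\cdot k)^2A_j''=0$. Since $A_j''>0$, we get $k=0$ and then $\gamma=0$, a contradiction. ∎

*Proof of Corollary 1.* In both theorems, the distribution of $Z$ alone shows that a competing model has the form (2) with the same $h$, $T$ and $\nu$. For Theorem 2, this uses $K=d+1$, so that $J$ contains every index. Write $\pi(\eta)=\mathbb P(W=1\mid U)$. The functions $\mathbb E[W\mid Z=z]f(z)/h(z)$ and $\mathbb E[WY\mid Z=z]f(z)/h(z)$ are the Laplace transforms of $\pi\nu$ and $\mathbb E[Y(1)\mid\eta]\,\pi\nu$ at $T(z)$. Both measures are therefore determined. Since $\pi>0$, so is $\mathbb E[Y(1)\mid\eta]$. The same argument applies to $Y(0)$. ∎

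## Appendix III: Necessity of the Conditions

*Proof of Proposition 3.* Write $\eta_{-1}=(\eta_2,\dots,\eta_K)$ and define
$$
\delta(a,U)=\eta_1-\mathbb E[\eta_1\mid\eta_{-1},Z_1=a].
$$
Under (4), $\eta_1$ is independent of $(Z_2,\dots,Z_K)$ given $(\eta_{-1},Z_1)$. Thus $\mathbb E[\delta(z_1,U)\mid Z=z]=0$. Also,
$$
\partial_a\delta=-t_1'(a)\operatorname{Var}(\eta_1\mid\eta_{-1},Z_1=a),
$$
and this variance is positive because $(\eta_1,\dots,\eta_K)$ has a density.

Take a smooth function $\chi$ with compact support in $I_1$ and $\chi(z_1^0)=1$. Let $V$ be an independent uniform variable on $(0,1)$, and put $Y(a)=1\{V\le\tfrac12+\epsilon\chi(a)\delta(a,U)\}$. For every small $\epsilon$, Assumption 1 holds and $Y$ is a fair coin independent of $Z$. But $\tau(z^0)=\epsilon\,\mathbb E[\partial_a\delta\mid Z=z^0]$ vanishes only when $\epsilon=0$. ∎

The following examples have $K=d+1$ and bounded scales, and each violates just one of (C2)–(C4). In each, two models in $\mathcal S$ have the same treatment density and different balancing directions. Factors of $\Lambda$ that depend on one coordinate are absorbed into the $h_j$, and Tonelli's theorem turns each factorization into a model (4).

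- *Without (C2).* Take $\Lambda(x)=\prod_{j\ge2}(x_1-x_j)^{-1}$ on a box whose closure satisfies $x_1>x_j>0$. The confounders have independent exponential posteriors. We can also write $\Lambda=x_1^{-d}\prod_{j\ge2}\sum_{l\ge0}(x_j/x_1)^l$, which is a model with scales $\log x_j$. The two balancing directions are $(1,\dots,1)$ and $(x_1,\dots,x_K)$.
- *Without (C3).* Take $\Lambda(x)=\sum_je^{x_j}$, a model with $K$ latent classes. Replace $e^{t_j}$ by $e^{t_j}+\epsilon_j$, where the $\epsilon_j$ are small, not all zero, and sum to zero. This preserves $f$ and changes the balancing direction from $(1,\dots,1)$ to $(1+\epsilon_je^{-x_j})_j$.
- *Without (C4).* Take $\phi(x)=x^\top\Sigma x/2$, where $\Sigma$ is positive semidefinite with kernel spanned by $(1,\dots,1)$. Increase $\Sigma_{11}$, and then decrease $\Sigma_{22}$ until the matrix is singular again. This changes $\phi$ by an additive function and changes the kernel.

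## Appendix IV: Asymptotic Properties of $\hat\tau_w$

*Proof of Theorem 3.* Let $E=\bigoplus_jC(B_j)$ have the supremum norm and the pairing $\langle v,v'\rangle=\sum_j\int v_jv_j'w_j$ between two of its elements $v$ and $v'$. Let $e=(1,0,\dots,0)\in E$. For $\ell\in C^1(B)$, define
$$
G_\ell v=\Pi\Big(\sum_jv_j\partial_j\ell\Big),\qquad
(G_\ell^*F)_j=\mathbb E_w[\partial_j\ell\;\Pi F\mid z_j],\qquad
M_\ell=G_\ell^*G_\ell+\langle e,\cdot\rangle e.
$$
The operator $M_\ell$ is symmetric for the pairing. The normal equations for Step 2 of Algorithm 1 are $M_\ell v=e$ with $\ell=\log\hat f$. Write $G$ and $M$ for the operators at the true $\ell=\log f$.

*Step 1: $M$ is invertible on $E$.* Expanding $\Pi$ gives
$$
(Mv)_j=V_jv_j+(Lv)_j,\qquad V_j(z_j)=\operatorname{Var}_w(\partial_j\ell\mid z_j).\tag{8}
$$
In every term of $Lv$, a component of $v$ is integrated against a smooth kernel. So $L$ is compact on $E$ and its values are smooth.

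The functions $V_j$ are smooth. They are positive on $B_j$, because at each point $\phi_{jk}\ne0$ for some $k\ne j$. Thus $M$ is an invertible operator plus a compact one. By the Fredholm alternative, it suffices to show that $M$ is injective.

If $Mv=0$, then $v$ is smooth by (8), and $0=\langle v,Mv\rangle=\int(Gv)^2w+\langle e,v\rangle^2$. Lemma 4 gives $v_j=c_j/t_j'$ with $c\in\mathcal N$. As $t_1'$ has constant sign, $\langle e,v\rangle=0$ forces $c_1=0$. Since $K=d+1$, this gives $c=0$.

From now on, $v=M^{-1}e$. This is the true balancing field $(c_j/t_j')_j$, normalized by $\langle e,v\rangle=1$.

*Step 2: linearization.* Put $g=\mu f$ and $\hat g=\hat\mu\hat f$. Algorithm 1 defines a functional $\Phi$ with $\Phi(\hat f,\hat g)=\hat\tau_w$, and (1) gives $\Phi(f,g)=\tau_w$. The map $\ell\mapsto M_\ell$ is a bounded quadratic polynomial on $C^1(B)$, operator inversion is smooth near $M$, and $f$ and $|v_1|$ are bounded away from zero. Hence $\Phi$ is twice continuously Fréchet differentiable near $(f,g)$ in $C^1(B)^2$.

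Consider perturbations $\dot\ell$ and $\dot\mu$. Since $Gv=0$, the change in $v$ satisfies $M\dot v=-G^*G_{\dot\ell}v$. The derivative of $\Phi$ is
$$
\dot\Phi=\int w\sum_j\frac{v_j}{v_1}\partial_j\dot\mu+\langle\rho,\dot v\rangle,
$$
where
$$
\rho_1=-\mathbb E_w\Big[\sum_{j\ge2}\frac{v_j\partial_j\mu}{v_1^2}\,\Big|\,z_1\Big],\qquad
\rho_j=\mathbb E_w\Big[\frac{\partial_j\mu}{v_1}\,\Big|\,z_j\Big]\quad(j\ge2).
$$
Put $\zeta=M^{-1}\rho$. It is continuously differentiable by (8), because $\rho$ is. The symmetry of $M$ and $\Pi$ gives
$$
\langle\rho,\dot v\rangle=-\int w\,(G\zeta)\sum_jv_j\partial_j\dot\ell.
$$
Since $w$ vanishes on the boundary of $B$, integration by parts yields $\dot\Phi=\int(\chi_1\dot\mu+\chi_2\dot\ell)$, with
$$
\chi_1=-\sum_j\partial_j(wv_j/v_1),\qquad \chi_2=\sum_j\partial_j(wv_j\,G\zeta).
$$
Extended by zero, these are continuous functions on $\mathbb R^K$, and $\int\chi_2=0$.

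Substituting $\dot\ell=\dot f/f$ and $\dot\mu=(\dot g-\mu\dot f)/f$ gives
$$
\dot\Phi=\int\frac{\chi_1\dot g+(\chi_2-\chi_1\mu)\dot f}{f}.
$$
The corresponding influence function is
$$
\varphi(Y,Z)=\frac{\chi_1(Z)\{Y-\mu(Z)\}+\chi_2(Z)}{f(Z)}.\tag{9}
$$
It is bounded and has mean zero.

*Step 3: the remainder and the limit.* Here $Y$ is bounded, and $f$ and $g$ have $s$ continuous derivatives near $B$. The standard uniform bound for kernel estimators and their derivatives (Newey, 1994), which follows from Taylor expansion and Bernstein's inequality on a grid, gives
$$
\|\hat f-f\|_{C^1(B)}+\|\hat g-g\|_{C^1(B)}=O_p\Big(b^{s-1}+\sqrt{\frac{\log n}{nb^{K+2}}}\Big)=o_p(n^{-1/4}).
$$
Algorithm 1 is therefore well defined with probability tending to one, and the second-order remainder of $\Phi$ is $o_p(n^{-1/2})$.

The linear term, with $\dot f=\hat f-f$ and $\dot g=\hat g-g$, equals $n^{-1}\sum_i\varphi_b(Y^{(i)},Z^{(i)})$, where
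$$
\varphi_b(y,z)=\int\varphi(y,z')\,k_b(z'-z)\,dz'.
$$
Its expectation is $O(b^s)=o(n^{-1/2})$, since that is the order of the uniform bias of $\hat f$ and $\hat g$ on $B$. Also, $\varphi_b\to\varphi$ uniformly for bounded $y$, so $\operatorname{Var}(\varphi_b-\varphi)\to0$. Hence
$$
\sqrt n(\hat\tau_w-\tau_w)=n^{-1/2}\sum_{i=1}^n\varphi(Y^{(i)},Z^{(i)})+o_p(1),
$$
and the central limit theorem completes the proof. ∎
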